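# The Bit Cost of Client Dropouts in Federated Learning with Adaptive Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Quantized Gradient (AQG) method of Mao et al. rounds gradient innovations to at most $b_{\max}$ bits per coordinate and reuses the stored gradients of absent clients. This paper asks whether $b_{\max}$ can be chosen independently of the dropout rate $p$, and shows that it cannot. For $M$ clients with convex $L$-smooth losses and relative rounding error $\delta\le 1/2$, the critical stepsize in $(0,1/L]$ is, up to absolute constants,
$$\frac1L\min\Big\{1,\ (1-p)M,\ \frac{1-p}{\delta^2}\Big\}.$$
Hence, in dimension $d$ and with enough clients, keeping a stepsize of order $1/L$ as $p\to1$ takes $\frac12\log_2\frac{d}{1-p}\pm O(1)$ bits. Each halving of participation costs half a bit. With fewer bits, the method diverges in mean square on a quadratic of condition number below 2. The same stepsize law holds for every sufficiently fine nearest-codeword quantizer, whereas stochastic rounding needs no extra bits. The analysis also improves the known rates of error feedback with partial participation on convex losses.

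## 1 Introduction

Federated learning (FL) trains a model over links that are both slow and unreliable. Quantization addresses the first difficulty, and reuse of old gradients addresses the second. The Lazily Aggregated Quantized (LAQ) method [2] quantizes the *innovation*, which is the difference between a client's gradient and the copy stored at the server. AQG [1] adds a choice of precision for each upload and is run under random dropouts. In the experiments of [1], a cap of four bits survives a dropout rate of $0.9$, while an amplified variant fails above $0.8$. The convergence analysis there does not include dropouts.

These experiments suggest a question: *how many bits does a given dropout rate require?* One might expect no dependence, because a client corrects its rounding error at its next upload. This paper determines the dependence up to an additive constant.

Without skipping or precision selection, the method is EF21 with partial participation (EF21-PP). For condition number $\kappa$, its known complexity is of order $\kappa/(1-p)$, however fine the quantizer is [3]. The closest improvement is EF-BV [4], which amplifies innovations. When specialized to dropouts, its bound is linear in the quantizer's bias. Other upper bounds for error feedback with partial participation appear in [5, 6], and tight analyses for full participation appear in [7]. Without quantization, the method is a version of the stochastic average gradient (SAG) method, which is known to admit stepsizes of order $1/L$ [8, 9].

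The contributions are as follows.

1. Linear convergence is proved with a dropout penalty that is *quadratic* in the bias. The result allows skipping and adaptive precision.
2. A matching divergence result is proved for the rounding grid of [1], for every $d\ge2$ and $M\ge3$.
3. The divergence result is extended to every sufficiently fine nearest-codeword quantizer. The quantizer is fixed first, and only the problem instance is adversarial.

Several ingredients come from earlier work. That staleness acts as momentum was observed in [10], and the shifted iterate in Section 4 is a standard heavy-ball device [11]. Rotational forces are a classical cause of instability [12], and rotation operators force small stepsizes in SAG [9]. Rank-one quadratics were used in [13] to make biased compression diverge *without* error feedback. Here error feedback is present, the clients compute true gradients, and rounding itself creates the rotation.

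Section 2 describes the system and the mechanism. Section 3 specifies the method, Section 4 states the theorems, and Section 5 converts them into bit counts. Section 6 concludes, and the proofs are in the appendix.

**Notation.** Table 1 lists the main symbols.

*Table 1. Notations.*

| Symbol | Meaning |
|---|---|
| $M$, $d$ | number of clients, model dimension |
| $p$, $q=1-p$ | dropout rate, participation rate |
| $\theta^k$, $\alpha$ | global model, stepsize |
| $h_m^k$, $h^k$ | stored gradient of client $m$, and its average over clients |
| $\delta$, $\bar\delta$ | relative error and relative bias of the quantizer |
| $\operatorname{avg}$ | average over the $M$ clients |
| $\mathbb E_k$ | expectation given everything before iteration $k$ |
| $\lVert\cdot\rVert$ | Euclidean or operator norm |
| $\asymp$ | equality up to absolute constant factors |

## 2 System Overview and Motivations

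### 2.1 Federated Learning System

A server and $M$ clients minimize $f=\operatorname{avg}f_m$ over $\mathbb R^d$. Since $f$ is an average, $\alpha$ equals $M$ times the stepsize of [1]. At each iteration, each client is available with probability $q\in(0,1]$, independently of everything else. An absent client is represented by its stored gradient.

### 2.2 Motivations

The following heuristic explains the threshold. With exact uploads,
$$\mathbb E_k h^k=p\,h^{k-1}+q\nabla f(\theta^k).$$
On a quadratic of curvature $L$, the model therefore moves like an oscillator with frequency $\omega\approx\sqrt{\alpha qL}$ and damping of order $q$.

Deterministic rounding can turn the average gradient through an angle of order $\delta$. This feeds the oscillation at a rate of order $\delta\omega$. Error feedback repairs rounding errors only at rate $q$, because a client must return in order to correct itself. Instability is thus expected when $\delta\omega\gg q$, that is, when $\alpha L\gg q/\delta^2$.

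## 3 AQG under Client Dropouts

**Algorithm 1.** Set $h_m^{-1}=0$, and $\theta^j=\theta^0$ for $j<0$. For $k=0,1,\dots$:

1. The server broadcasts $\theta^k$.
2. Each available client forms $\Delta_m^k=\nabla f_m(\theta^k)-h_m^{k-1}$ and uploads an approximation $u_m^k$ of it. Both sides set $h_m^k=h_m^{k-1}+u_m^k$.
3. For each absent client, $h_m^k=h_m^{k-1}$.
4. The server sets $\theta^{k+1}=\theta^k-\alpha h^k$.

For an absent client, $u_m^k$ denotes the upload it would have made. Given the past, the $u_m^k$ are independent across clients and independent of availability.

### 3.1 Precision Selection Criterion

Let $Q$ be the finest available quantizer. A client may choose any upload satisfying
$$\|u_m^k-Q(\Delta_m^k)\|^2\le T^k:=\frac1{\alpha^2}\sum_{j=1}^D\xi_j\|\theta^{k+1-j}-\theta^{k-j}\|^2,\tag{1}$$
where $\xi_j\ge0$. Write $\xi=\sum_j\xi_j$. In AQG, $Q=Q_{b_{\max}}$ and the upload is $Q_b(\Delta_m^k)$ for some $b\le b_{\max}$, with $b=0$ meaning a skip. Any way of choosing uploads subject to (1) is called a *selection rule*. The case $\xi=0$ is EF21-PP.

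The quantity $T^k$ is the model-movement threshold of [1, 2]. Criterion (1) is a simplified form of the criterion in [1], which also adds three times the old and new squared quantization errors to the threshold. Those terms can prevent convergence, so they are omitted here. For example, after an inexact $b_{\max}$-bit upload with error $\varepsilon$, a client with a linear loss would skip forever, since $\|\varepsilon'-\varepsilon\|^2<3(\|\varepsilon\|^2+\|\varepsilon'\|^2)$ for every new error $\varepsilon'$.

### 3.2 Quantization Scheme

Three schemes are considered.

**Grid quantizer.** As in [1], $Q_b(x)$ uses $2^b-1$ equally spaced values. For $b\ge2$ they span $[-\|x\|_\infty,\|x\|_\infty]$, and each coordinate is rounded to the nearest one, with a common rule for ties. Set $Q_0=Q_1=0$. For $b\ge 2$, we have $\|Q_b(x)-x\|\le\delta\|x\|$ with
$$\delta=\sqrt d/(2^b-2).\tag{2}$$

**Stochastic rounding.** Each coordinate is rounded without bias to one of its two neighboring grid values. The bound (2) then holds in mean square.

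**Nearest-codeword quantizer.** Here $Q(x)$ is a point nearest to $x$ in a closed set $\mathcal C$ that is a union of lines through the origin, and $\delta=\max_{\|x\|=1}\operatorname{dist}(x,\mathcal C)$. This class contains every codebook of directions used with an optimal real scale.

### 3.3 Augmented AQG for Client Dropouts

Augmented AQG [1] divides each quantized gradient by $q$. This paper takes it to mean that the server stores and reuses the amplified gradients. With (1) computed from the effective stepsize, that is Algorithm 1 with stepsize $\alpha/q$.

## 4 Convergence Analysis

**Assumption 1.** *Each $f_m$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex with minimizer $\theta^*$.*

**Assumption 2.** *For some $0\le\bar\delta\le\delta\le\frac12$ and all $x$,*
$$\mathbb E\|Q(x)-x\|^2\le\delta^2\|x\|^2,\qquad \|\mathbb EQ(x)-x\|\le\bar\delta\|x\|.$$

One can take $\bar\delta=\delta$ for deterministic quantizers and $\bar\delta=0$ for stochastic rounding. Write $\kappa=L/\mu$.

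### 4.1 Convergence Guarantee

Let $y_m^k$ be the model at the last iteration up to $k$ at which client $m$ was available, or $\theta^0$ if there is none. Define the stored error and the fresh error by
$$r_m^k=h_m^k-\nabla f_m(y_m^k),\qquad \tilde r_m^k=u_m^k-\Delta_m^k.$$
The analysis uses
$$
\begin{aligned}
F_k&=\mathbb E f(\theta^k)-f(\theta^*),\qquad X_k=\mathbb E\|\theta^k-\theta^*\|^2,\qquad H_k=\mathbb E\|h^k\|^2,\\
U_k&=\mathbb E\|\theta^k-\theta^*-(\alpha p/q)h^{k-1}\|^2,\\
S_k&=\mathbb E\operatorname{avg}\big[f_m(\theta^k)-f_m(y_m^{k-1})-\langle\nabla f_m(y_m^{k-1}),\theta^k-y_m^{k-1}\rangle\big],\\
Z_k&=\mathbb E\|\mathbb E_k\operatorname{avg}\tilde r_m^k\|^2+q^{-1}\mathbb E\|h^k-\mathbb E_kh^k\|^2+\mathbb E\|\operatorname{avg}r_m^k\|^2.
\end{aligned}
$$
Here $S_k$ measures staleness, and $Z_k$ collects the errors due to rounding and sampling. The Lyapunov function is
$$\mathbb V_k=F_k+\frac{\alpha p}{2q}H_{k-1}.$$

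**Lemma 1.** *Under Assumptions 1 and 2, if $\alpha L\le\frac12$, then*
$$\mathbb V_{k+1}-\mathbb V_k\le-\tfrac\alpha2H_k+\alpha Z_k,\tag{3a}$$
$$S_{k+1}-pS_k\le F_{k+1}-F_k+\tfrac{3\alpha}2H_k+\tfrac\alpha2Z_k,\tag{3b}$$
$$U_{k+1}-U_k\le-2\alpha F_k-\tfrac{\alpha\mu}2X_k+\tfrac{2\alpha}\mu Z_k+\tfrac{\alpha^2}{q^2}(H_k-p^2H_{k-1}).\tag{3c}$$

The gain over earlier analyses comes from (3b). On time average, it bounds squared innovations by a multiple of $(\alpha L/q)H_k$. Smoothness alone gives $(\alpha L/q)^2H_k$.

**Theorem 1.** *Under Assumptions 1 and 2, suppose that*
$$\alpha L\le\tfrac12,\qquad \alpha L\Big(\bar\delta^2+\frac1M\Big)\le10^{-4}q,\qquad \xi\le10^{-4}.$$
*Let $\sigma=\frac18\min\{\alpha\mu,q,1/D\}$. For every selection rule and every $K\ge0$,*
$$F_{K+1}\le(1-\sigma)^K\Big(7F_0+\frac{280\alpha}q\operatorname{avg}\|\nabla f_m(\theta^0)\|^2\Big).$$

At the largest permitted stepsize, this bound falls by a factor $\epsilon$ within
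$$O\Big(\Big(\kappa+\frac\kappa{qM}+\frac{\kappa\bar\delta^2}q+\frac1q+D\Big)\log\frac1\epsilon\Big)\tag{4}$$
iterations.

### 4.2 Divergence With Too Few Bits

The method is said to *diverge* if $X_k+X_{k-1}\ge c_0(1+q)^k$ for some $c_0>0$ and all $k\ge0$. The next lemma shows that a small rotation created by rounding is enough to cause this.

Fix $\eta=10^{-8}$. Let $\mathcal V\subseteq\mathbb R^d$ be a subspace, and let $\Pi$ be the orthogonal projection onto a plane in $\mathcal V$. Let $J$ rotate that plane by a right angle and vanish on its orthogonal complement. On $\mathcal V$, put $N=\Pi+\eta(I-\Pi)$ and $\|x\|_N^2=\langle x,Nx\rangle$.

**Lemma 2.** *Let $Q$ be deterministic, $\xi\le1$, $M\ge3$ and $0<\beta\le\frac12$. Assume that uploads lie in $\mathcal V$ whenever innovations do. Suppose there are operators $A_j,G_j$ on $\mathcal V$, for $j=1,2,3$, such that*
$$0\preceq A_j\preceq2I,\qquad \sum_jA_j\succ0,\qquad \|G_j-A_j\|\le4\beta,\qquad \sum_jG_j=N+\beta J,\tag{5a}$$
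$$\|Q(A_jx+z)-G_jx\|\le5\|z\|+10^{-3}\beta\|x\|_N\qquad(x,z\in\mathcal V).\tag{5b}$$
*There is an absolute constant $C$ with the following property. If $Cq/\beta^2\le\alpha L\le1/q$, and either $\dim\mathcal V=2$ or $M\ge C/\beta^2$, then there are quadratic losses satisfying Assumption 1, and a starting point, for which the method diverges under every selection rule.*

Here $A_j$ is a client's Hessian, and $G_j$ is what the server effectively receives in its place. In the next two theorems, $C$ and $\delta_0$ are positive absolute constants.

**Theorem 2.** *Use the grid quantizer with $b_{\max}=b\ge2$. Let $d\ge2$, $M\ge3$ and $\xi\le1$. If*
$$Cq\max\{1,4^b/d\}\le\alpha L\le1/q,$$
*then there are quadratic losses satisfying Assumption 1, and a starting point, for which AQG diverges under every selection rule. The Hessian of $f$ has condition number below 2.*

**Theorem 3.** *Let $Q$ be any nearest-codeword quantizer with $0<\delta\le\delta_0$, and let $\xi\le1$. If*
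$$Cq/\delta^2\le\alpha L\le1/q\qquad\text{and}\qquad M\ge C/\delta^2,$$
*then there are quadratic losses satisfying Assumption 1, and a starting point, for which the method diverges under every selection rule.*

The remaining restriction in Theorem 1 is present even with exact uploads.

**Lemma 3.** *Suppose that $Q$ fixes every point of a line through the origin, and that clients always upload $Q(\Delta_m^k)$. Let $f_m(\theta)=\frac L2\|\theta\|^2$, with $\theta^0\ne0$ on that line. If $p\alpha L\ge qM$, then $\sum_kX_k=\infty$.*

## 5 Stepsize and Bit Requirements

### 5.1 Critical Stepsize

Call a stepsize *stable* if $\sum_kX_k<\infty$ for all losses satisfying Assumption 1 with any $\mu>0$, all starting points, and all selection rules with $\xi\le10^{-4}$. Let $\alpha^*$ be the supremum of those $a\le1/L$ for which every stepsize in $(0,a]$ is stable.

**Corollary 1.** *For the grid quantizer with $\delta\le\frac12$ in (2), and for every nearest-codeword quantizer with $0<\delta\le\delta_0$,*
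$$\alpha^*\asymp\frac1L\min\Big\{1,\ qM,\ \frac q{\delta^2}\Big\}.$$

*Proof.* Theorem 1 gives the lower bound. If $2qM\le1$, then $p\ge\frac12$, and Lemma 3 gives $\alpha^*L\le2qM$. Otherwise this inequality is trivial. Theorems 2 and 3 give $\alpha^*L=O(q/\delta^2)$ when $M\ge C/\delta^2$. For smaller $M$, the same bound follows from $\alpha^*L\le2qM$. ∎

Table 2 compares (4) with earlier guarantees. Its second row applies the bound of [4] to the compressor that equals $Q/q$ with probability $q$ and zero otherwise. The first two rows require only a Polyak–Łojasiewicz inequality in place of strong convexity. The third row relies on Assumption 1.

*Table 2. Iterations per factor $\log(1/\epsilon)$, for deterministic $Q$ with $\delta\le\frac12$, $\xi=0$, $p\ge\frac12$ and $qM\ge1$.*

| Analysis | Order of the bound |
|---|---|
| EF21-PP [3] | $\kappa/q$ |
| EF-BV [4] | $\kappa+\kappa/(q^{3/2}\sqrt M)+\kappa\delta/q+1/q$ |
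| Theorem 1 | $\kappa+\kappa/(qM)+\kappa\delta^2/q+1/q$ |

### 5.2 Number of Bits

**Corollary 2.** *Let $d\ge2$ and $Cq\le\alpha L\le\min\{\frac12,\ qM/20000\}$, where $C\ge1$ is the constant of Theorem 2. The smallest $b_{\max}$ for which the stepsize $\alpha$ is stable with the grid quantizer is*
$$\tfrac12\log_2\frac{\alpha Ld}{1-p}\pm O(1).$$

*Proof.* By (2), $\delta^2\le4d/4^{b}$. Theorem 1 therefore applies when $b\ge\frac12\log_2(\alpha Ld/q)+9$. Theorem 2 applies when $b\ge2$ and $4^b\le\alpha Ld/(Cq)$. For $b\le1$, the model never moves. ∎

Three further consequences follow.

1. **Stochastic rounding removes the dependence on $p$.** Since $\bar\delta=0$, Theorem 1 applies throughout the range of Corollary 2 as soon as $2^{b_{\max}}\ge2\sqrt d+2$.

2. **A better codebook does not remove it.** The squared distance from a uniform unit vector to a fixed line has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. A line thus covers at most a fraction $\delta^{d-1}$ of the sphere, so a codebook of $2^B$ lines has $\delta\ge2^{-B/(d-1)}$. If $\delta\le\delta_0$ and $\alpha\le\alpha^*$, Corollary 1 gives
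$$B\ge\tfrac{d-1}2\big(\log_2(\alpha L/q)-O(1)\big).$$

3. **Amplification increases it.** Apply Theorem 2 with stepsize $\alpha/q$. Augmented AQG can then diverge as soon as $Cq^2\max\{1,4^b/d\}\le\alpha L\le1$. At fixed $\alpha L$ and as $q\to0$, it needs at least one full bit per halving of participation. This agrees qualitatively with its earlier failure in the experiments of [1].

## 6 Conclusion

When stored gradients are reused, deterministic rounding and client dropouts interact through the single quantity $\alpha L\delta^2/(1-p)$. Keeping it bounded costs half a bit for each halving of participation. Adaptive precision below the cap preserves convergence, but it cannot lower the cap required in the worst case.

The results concern convex losses, mean-square stability and criterion (1). The constants are far from optimized, and $\delta_0$ in particular is very small. The theorems therefore give scaling laws and do not predict the dropout rate at which a particular experiment fails. For grids so coarse that (2) exceeds $\frac12$, Theorem 2 and Lemma 3 give $\alpha^*=O(q/L)$, but the exact order is left open.

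## A Mathematical Proof

Throughout, $T_k=\mathbb ET^k=\sum_j\xi_jH_{k-j}$, with $H_j=0$ for $j<0$. All second moments are finite by induction on $k$.

### A.1 Proof of Lemma 1

Write $g=\nabla f(\theta^k)$, $v=\mathbb E_k\operatorname{avg}\tilde r_m^k$ and $\hat h=\mathbb E_kh^k$. An available client's new stored gradient is $\nabla f_m(\theta^k)+\tilde r_m^k$, so
$$\hat h=ph^{k-1}+q(g+v).\tag{6}$$

**Inequality (3a).** By (6) and Young's inequality,
$$q\langle g+v,\hat h\rangle\ge(q+\tfrac p2)\|\hat h\|^2-\tfrac p2\|h^{k-1}\|^2.$$
Also $\mathbb E\|\hat h\|^2=H_k-\mathbb E\|h^k-\hat h\|^2$ and $\langle v,\hat h\rangle\le\frac14\|\hat h\|^2+\|v\|^2$. Hence
$$\mathbb E\langle g,h^k\rangle\ge\tfrac34H_k+\tfrac p{2q}(H_k-H_{k-1})-Z_k.$$
Smoothness and $\alpha L\le\frac12$ give $F_{k+1}\le F_k-\alpha\mathbb E\langle g,h^k\rangle+\frac\alpha4H_k$. Combining the two bounds proves (3a).

**Inequality (3b).** The term of $S_k$ belonging to an available client is reset to zero, and the model then moves by $-\alpha h^k$. This gives the identity
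$$S_{k+1}=pS_k+F_{k+1}-F_k+\alpha\,\mathbb E\langle\operatorname{avg}\nabla f_m(y_m^k),h^k\rangle.$$
Substitute $\operatorname{avg}\nabla f_m(y_m^k)=h^k-\operatorname{avg}r_m^k$ and apply Young's inequality.

**Inequality (3c).** The vector in the definition of $U_k$ has increment $-\frac\alpha q(h^k-ph^{k-1})$. Expanding the square and using (6),
$$U_{k+1}-U_k=-2\alpha\,\mathbb E\langle g+v,\theta^k-\theta^*\rangle+\tfrac{\alpha^2}{q^2}(H_k-p^2H_{k-1}).$$
Strong convexity gives $\mathbb E\langle g,\theta^k-\theta^*\rangle\ge F_k+\frac\mu2X_k$. Young's inequality gives $2\mathbb E|\langle v,\theta^k-\theta^*\rangle|\le\frac\mu2X_k+\frac2\mu Z_k$. ∎

### A.2 Proof of Theorem 1

**Error recursions.** Put
$$R_k=\mathbb E\operatorname{avg}\|r_m^{k-1}\|^2,\qquad P_k=\mathbb E\|\operatorname{avg}r_m^{k-1}\|^2,\qquad Y_k=4LS_k+R_k,$$
and $\chi=\bar\delta^2+1/M\le\frac54$. Initially $S_0=0$ and $P_0\le R_0=\operatorname{avg}\|\nabla f_m(\theta^0)\|^2$.

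Convexity and smoothness give
$$\mathbb E\operatorname{avg}\|\nabla f_m(\theta^k)-\nabla f_m(y_m^{k-1})\|^2\le2LS_k.$$
The innovation is this gradient difference minus $r_m^{k-1}$. Therefore $\mathbb E\operatorname{avg}\|\Delta_m^k\|^2\le6LS_k+\frac32R_k=\frac32Y_k$. From (1), Assumption 2 and Young's inequality,
$$\mathbb E\operatorname{avg}\|\tilde r_m^k\|^2\le\tfrac12Y_k+4T_k,\qquad \mathbb E\operatorname{avg}\|u_m^k\|^2\le\tfrac92Y_k+4T_k,\qquad \mathbb E\|v\|^2\le3\bar\delta^2Y_k+2T_k.$$

Each $r_m^{k-1}$ is replaced by $\tilde r_m^k$ with probability $q$. By independence across clients, the conditional variance of $h^k$ is at most $\frac qM\mathbb E_k\operatorname{avg}\|u_m^k\|^2$. Likewise, that of $\operatorname{avg}r_m^k$ is at most $\frac qM\mathbb E_k\operatorname{avg}\|\tilde r_m^k-r_m^{k-1}\|^2$. Consequently,
$$
\begin{aligned}
R_{k+1}&\le(1-\tfrac q2)R_k+q(2LS_k+4T_k),\\
P_{k+1}&\le pP_k+q(3\chi Y_k+10T_k),\\
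Z_k&\le\tfrac92\chi Y_k+6T_k+P_{k+1}.
\end{aligned}\tag{7}
$$

**Weighted sums.** Let $w=(1-\sigma)^{-1}$ and $[x]=\sum_{k=0}^Kw^kx_k$. Then
$$\sum_{k=0}^Kw^k(x_{k+1}-x_k)=w^Kx_{K+1}-(1-\sigma)x_0-\sigma[x].$$
The choice of $\sigma$ gives $1-pw\ge\frac34q$ and $w^D\le2$. In particular, $[T]\le2\xi[H]$. Summing the first two lines of (7) gives
$$[Y]\le12L[S]+16[T]+\frac{4R_0}q,\qquad \sum_{k=0}^Kw^kP_{k+1}\le4\chi[Y]+\frac{40}3[T]+\frac{4R_0}{3q}.$$
The third line then gives
$$[Z]\le102\chi L[S]+380\xi[H]+44R_0/q.\tag{8}$$

**Closing the estimate.** Let $W=\alpha[H]+w^K\mathbb V_{K+1}$. Summing (3b) gives $q[S]\le2W+\alpha[Z]$. Insert this in (8), and use $\alpha L\chi/q\le10^{-4}$ and $\xi\le10^{-4}$:
$$\alpha[Z]\le0.06\,W+45\alpha R_0/q.\tag{9}$$

To sum (3c), note that $[U]\le2[X]+2(\alpha/q)^2[H]$ and
$$\sum_{k=0}^Kw^k(H_k-p^2H_{k-1})\le2q[H]+p^2w^{K+1}H_K\le2q[H]+\frac{2q}\alpha w^K\mathbb V_{K+1}.$$
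The terms in $[X]$ can be dropped, because $2\sigma\le\alpha\mu/2$. This leaves
$$[F]\le\frac{X_0}{2\alpha}+\frac{[Z]}\mu+\frac{9W}{8q}.$$
Since $[\mathbb V]\le[F]+\frac\alpha{2q}[H]$ and $\mu X_0\le2F_0$, it follows that
$$\sigma[\mathbb V]\le\tfrac18(F_0+\alpha[Z])+\tfrac14W.$$

Finally, summing (3a) gives $\frac12W\le F_0+\sigma[\mathbb V]+\alpha[Z]$. Hence $W\le\frac92(F_0+\alpha[Z])$, and (9) yields $W\le7F_0+280\alpha R_0/q$. The theorem follows from $w^KF_{K+1}\le W$. ∎

### A.3 Proof of Lemma 2

**The instance.** Extend each $A_j$ by $I/3$ on $\mathcal V^\perp$. For each $j$, give $\lfloor M/3\rfloor$ clients the loss $\frac\ell2\langle\theta,A_j\theta\rangle$, where $0<\ell\le L/2$. The remaining clients have zero loss. They satisfy (5b) with $A_0=G_0=0$, as is seen by taking $x=0$ there. Assumption 1 holds with $\theta^*=0$.

Start from any $\theta^0\ne0$ in the plane. All iterates then stay in $\mathcal V$. Put
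$$\lambda=\ell\lfloor M/3\rfloor/M\in[\ell/5,\ell/3],\qquad \omega^2=\alpha q\lambda\le\tfrac16,\qquad \gamma=\omega\beta.$$
Let $\varrho\le\frac12$ be a small absolute constant, fixed below. At $\ell=L/2$ we have $\gamma^2\ge Cq^2/10$. So if $C\ge10/\varrho^2$, we can choose $\ell$ to make $q=\varrho\gamma$.

**The stored gradients.** In this proof, set $y_m^k=0$ until client $m$ is first available. For a client of type $j$, write $h_m^k=\ell G_jy_m^k+\varepsilon_m^k$. Abbreviate $y=y_m^{k-1}$ and $\varepsilon=\varepsilon_m^{k-1}$. Then
$$\Delta_m^k=A_j\,\ell(\theta^k-y)+\big(\ell(A_j-G_j)y-\varepsilon\big).$$
By (1) and (5), an upload changes the stored gradient to $\ell G_j\theta^k+\tilde\varepsilon_m$, where
$$\|\tilde\varepsilon_m\|\le10^{-3}\beta\ell\|\theta^k\|_N+6\|\varepsilon\|+21\beta\ell\|y\|+\sqrt{T^k}.$$
Define
$$\Theta_k=\beta^2\ell^2\,\mathbb E\|\theta^k\|_N^2,\qquad \Lambda_k=\mathbb E\operatorname{avg}\big(\|\varepsilon_m^{k-1}\|^2+\beta^2\ell^2\|y_m^{k-1}\|^2\big).$$
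We have $u_m^k=\ell G_j(\theta^k-y)+\tilde\varepsilon_m-\varepsilon$ and $\|x\|^2\le\|x\|_N^2/\eta$. Thus, for an absolute constant $C_0$,
$$
\begin{aligned}
\mathbb E\operatorname{avg}\|\tilde\varepsilon_m\|^2&\le2\cdot10^{-6}\Theta_k+C_0(\Lambda_k+T_k),\\
\Lambda_{k+1}&\le(1+C_0q)\Lambda_k+C_0q(\Theta_k+T_k),\\
\mathbb E\operatorname{avg}\|u_m^k\|^2&\le C_0\beta^{-2}(\Theta_k+\Lambda_k+T_k).
\end{aligned}\tag{10}
$$
Averaging the updates of the stored gradients gives
$$\theta^{k+1}-2\theta^k+\theta^{k-1}=-\omega^2(N+\beta J)\theta^k+\phi^k+\nu^k,\tag{11}$$
where
$$\phi^k=\alpha q\big(h^{k-1}-\mathbb E_k\operatorname{avg}\tilde\varepsilon_m\big),\qquad \nu^k=-\alpha(h^k-\mathbb E_kh^k).$$
The term $\phi^k$ is determined by the past, and $\mathbb E_k\nu^k=0$.

**The growing mode.** Identify the plane with $\mathbb C$ so that $J$ is multiplication by $i$. Let $\rho$ be the root with $|\rho|>1$ of
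$$\rho+\rho^{-1}=2-\omega^2(1+i\beta).$$
From $|\rho-1|^2=|\rho|\,\omega^2|1+i\beta|$ we get
$$|\rho|\le1.6,\qquad |\rho+1|\ge1.45,\qquad |\sin\arg\rho|\le1.06\,\omega.$$
Taking imaginary parts in the defining equation gives $(|\rho|-|\rho|^{-1})|\sin\arg\rho|=\omega^2\beta$. Hence
$$|\rho|\ge1+0.4\gamma.$$
Also $|\rho-\rho^{-1}|^2=|(\rho+\rho^{-1})^2-4|\ge3.8\,\omega^2$.

For the directions orthogonal to the plane, let $\rho_0+\rho_0^{-1}=2-\omega^2\eta$. Then $|\rho_0|=1$, $|\rho_0+1|\ge1.45$ and $|\rho_0-\rho_0^{-1}|^2\ge3.8\,\omega^2\eta$. Define
$$\psi_1^k=\Pi\theta^k-\rho^{-1}\Pi\theta^{k-1},\qquad \psi_2^k=\Pi\theta^k-\rho\,\Pi\theta^{k-1},\qquad \psi_3^k=\theta_\perp^k-\rho_0^{-1}\theta_\perp^{k-1},$$
where $\theta_\perp=(I-\Pi)\theta$ and $\psi_3^k$ is a complex vector. By (11), one iteration multiplies these by $\rho$, $\rho^{-1}$ and $\rho_0$, respectively. It then adds $\Pi(\phi^k+\nu^k)$ to the first two and $(I-\Pi)(\phi^k+\nu^k)$ to the third.

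Let $\Gamma_k=\mathbb E|\psi_1^k|^2$ and $\Omega_k=\mathbb E(|\psi_2^k|^2+\|\psi_3^k\|^2)$. In the plane,
$$\Pi\theta^k=\frac{\rho\psi_1^k-\rho^{-1}\psi_2^k}{\rho-\rho^{-1}},\qquad \Pi(\theta^k-\theta^{k-1})=\frac{\rho\psi_1^k+\psi_2^k}{\rho+1}.$$
The same formulas hold off the plane, with $\rho_0$, $\psi_3^k$ and its conjugate. Therefore
$$\omega^2\,\mathbb E\|\theta^k\|_N^2\le2(\Gamma_k+\Omega_k),\qquad \alpha^2H_{k-1}\le2(\Gamma_k+\Omega_k).\tag{12}$$

**Induction.** Let $C_1=832C_0$. The claim is that
$$\Omega_k\le3\Gamma_k,\qquad (\alpha q)^2\Lambda_k\le C_1q\gamma\,\Gamma_k,\qquad \Gamma_k\ge(1+\tfrac\gamma2)\Gamma_{k-1},\tag{13}$$
with the last inequality required only for $k\ge1$. At $k=0$ we have $\Gamma_0>0$, $\Omega_0=|\rho|^2\Gamma_0$ and $\Lambda_0=0$, so the claim holds.

Assume (13) up to $k$. By (12), $\xi\le1$ and the monotonicity of $\Gamma$ so far,
$$(\alpha q)^2\Theta_k\le200\gamma^2\Gamma_k,\qquad \alpha^2H_{k-1}\le8\Gamma_k,\qquad \alpha^2T_k\le8\Gamma_k.$$
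The first line of (10) now gives
$$\mathbb E\|\phi^k\|^2\le\big(8\cdot10^{-4}+2C_0C_1\varrho+16(C_0+1)\varrho^2\big)\gamma^2\Gamma_k.$$
Fix $\varrho$ so that the bracket is at most $1/400$ and $C_0\varrho\le\frac14$.

Let $n_k=\mathbb E\|\Pi\nu^k\|^2$ and $n_k'=\mathbb E\|(I-\Pi)\nu^k\|^2$. If $\dim\mathcal V=2$, then $n_k'=0$. Otherwise, the third line of (10) and $M\ge C/\beta^2$ give, for $C$ large enough,
$$n_k'\le\frac{\alpha^2q}M\,\mathbb E\operatorname{avg}\|u_m^k\|^2\le\frac{C_0(208+C_1)}{\varrho\beta^2M}\,\gamma\Gamma_k\le\gamma\Gamma_k.$$

Since $\mathbb E_k\nu^k=0$, the triangle inequality in $L^2$ gives
$$
\begin{aligned}
\Gamma_{k+1}&\ge(1+0.4\gamma-0.05\gamma)^2\Gamma_k+n_k\ge(1+\tfrac\gamma2)\Gamma_k+n_k,\\
\Omega_{k+1}&\le(\sqrt3+0.05\gamma)^2\Gamma_k+n_k+\gamma\Gamma_k\le3\Gamma_{k+1}.
\end{aligned}
$$
The second line of (10) gives
$$(\alpha q)^2\Lambda_{k+1}\le C_1q\gamma\Gamma_k\Big(1+C_0\varrho\gamma+\frac{208C_0}{C_1}\gamma\Big)\le C_1q\gamma\,\Gamma_{k+1}.$$
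This proves (13). Finally, $2(X_k+X_{k-1})\ge\Gamma_k\ge(1+q)^k\Gamma_0$. ∎

### A.4 Proof of Theorem 2

Let $s=2^{b-1}-1$, so that the grid spacing is $\|x\|_\infty/s$. Put
$$n=\min\{d-1,s^2\},\qquad t=\frac{\sqrt n}{4s}\le\frac14,\qquad r=\Big\lfloor\frac s{\sqrt n}\Big\rfloor\frac{\sqrt n}s\in[\tfrac12,1].$$
Let $c$ be the first coordinate vector, and let $e$ be the normalized indicator of coordinates $2,\dots,n+1$. The plane $\mathcal V=\operatorname{span}(c,e)$ is preserved by the grid quantizer at every precision, and $N=I$ on it.

Set $a=c+te$, $a'=c-re$ and $\beta=t/(2+t/r)$. Then $(1-\beta/r)t=2\beta$ and $\frac25t\le\beta\le\frac18$. Define
$$
\begin{aligned}
A_1&=(1-\beta/r)\,aa^\top,&\qquad G_1&=(1-\beta/r)\,ca^\top,\\
A_2&=G_2=(1-\beta r)\,ee^\top,&\qquad A_3&=G_3=(\beta/r)\,a'a'^\top.
\end{aligned}
$$
In the basis $(c,e)$,
$$\sum_jG_j=\begin{pmatrix}1&\beta\\-\beta&1\end{pmatrix},\qquad \sum_jA_j=\begin{pmatrix}1&\beta\\\beta&1+2\beta t\end{pmatrix}.$$
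Also $\|G_1-A_1\|=2\beta\|a\|\le4\beta$, so (5a) holds. The eigenvalues of $\sum_jA_j$, including those of its extension to $\mathbb R^d$, lie in $[\frac78,\frac{19}{16}]$. This gives the claim on the condition number.

To check (5b), first observe that for $x=x_1c+x_2e$,
$$\|Q_b(x)-x\|\le\min\{|x_1|,|x_2|\}.\tag{14}$$
If the first coordinate has the largest magnitude, it is exact. The block error is then at most $|x_2|$, because zero is a grid value, and also at most $\sqrt n|x_1|/(2s)\le|x_1|$. Otherwise the block is exact, and the error is at most $|x_1|\le|x_2|$.

Now let $\tau\in\mathbb R$ and $z=z_1c+z_2e$.

*Type 1.* Let $x=\tau a+z$. If $|x_2|<2t|x_1|$, the block rounds to zero, so $Q_b(x)-\tau c=z_1c$. Otherwise $|\tau t+z_2|\ge2t|\tau+z_1|$, which forces $t|\tau|\le\frac32\|z\|$. Then $|x_2|\le\|x-\tau c\|\le\frac52\|z\|$, and (14) gives $\|Q_b(x)-\tau c\|\le5\|z\|$.

*Type 2.* By (14), $\|Q_b(\tau e+z)-\tau e\|\le2\|z\|$.

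*Type 3.* Let $x=\tau a'+z$. The entries of $a'$ are multiples of $1/s$, and $\|a'\|_\infty=1$. So both vectors $\pm\|x\|_\infty a'$ lie on the grid used for $x$. Since $\big|\|x\|_\infty-|\tau|\big|\le\|z\|$ and $\|a'\|\le\sqrt2$, one of them is within $(1+\sqrt2)\|z\|$ of $x$. Hence $\|Q_b(x)-\tau a'\|\le(2+\sqrt2)\|z\|$.

Thus (5b) holds. Finally, $\beta^2\ge n/(100s^2)\ge\frac1{100}\min\{1,d/4^b\}$, and Lemma 2 applies with $\dim\mathcal V=2$. ∎

### A.5 Proof of Theorem 3

Take $\delta_0=\eta/2$ and $\mathcal V=\mathbb R^d$. Choose a vector with relative distance $\delta$ from $\mathcal C$, and scale it so that a nearest point $c\in\mathcal C$ has unit length. Since $\mathcal C$ contains the line through $c$, this vector equals $c+2te$ for a unit vector $e\perp c$, where $2t=\delta/\sqrt{1-\delta^2}$. Put $a=c+te$.

For all $\tau\in\mathbb R$ and $z\in\mathbb R^d$,
$$\|Q(\tau a+z)-\tau c\|\le4\|z\|.\tag{15}$$
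The argument is a standard one for metric projections (compare [14]). Let $v=Q(\tau a+z)-\tau c$. The point $\tau c$ is nearest to $\tau(c+2te)$ in $\mathcal C$, so $4\tau t\langle v,e\rangle\le\|v\|^2$. The point $\tau c+v$ is nearest to $\tau a+z$, so
$$\|v\|^2\le2\langle v,\tau te+z\rangle\le\tfrac12\|v\|^2+2\|v\|\|z\|.$$
This proves (15).

Let $c'=Q(e)/\|Q(e)\|$. The sine of its angle with $e$ is at most $\delta$, so $\|ee^\top-c'c'^\top\|\le\delta$. Since $\tau c'\in\mathcal C$,
$$\|Q(\tau c'+z)-\tau c'\|\le2\|z\|.\tag{16}$$

Define
$$A_1=(1-\eta)aa^\top,\qquad G_1=(1-\eta)ca^\top,\qquad A_2=G_2=(1-\eta)c'c'^\top,$$
$$A_3=G_3=\eta I+(1-\eta)\Big(ee^\top-c'c'^\top-\tfrac t2(ce^\top+ec^\top)\Big).$$
Take $\Pi=cc^\top+ee^\top$, $J=ce^\top-ec^\top$ and $\beta=(1-\eta)t/2\in[\delta/5,\delta/2]$. Then $\sum_jG_j=N+\beta J$. Moreover, $\|G_1-A_1\|\le4\beta$ and $\|A_3-\eta I\|\le\frac32\delta\le\frac34\eta$. Thus (5a) holds.

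For $j=1,2$, condition (5b) follows from (15) and (16). For $j=3$, use $\|x\|\le\|x\|_N/\sqrt\eta$:
$$\|Q(A_3x+z)-A_3x\|\le(1+\delta)\|z\|+2\eta\delta\|x\|\le2\|z\|+10^{-3}\beta\|x\|_N.$$
Lemma 2 completes the proof. ∎

### A.6 Proof of Lemma 3

All uploads are exact and lie on the line. Let $x_k$ be the coordinate of $\theta^k$ along it, and write $h_m^k=Ly_m^k$ with scalar $y_m^k$ and $y_m^{-1}=0$. Put
$$a=\alpha L,\qquad \bar y_k=\operatorname{avg}y_m^k,\qquad E_k=\mathbb E\operatorname{avg}(x_k-y_m^{k-1})^2.$$
Then $x_{k+1}=x_k-a\bar y_k$. Given the past, $\bar y_k$ has mean $p\bar y_{k-1}+qx_k$ and variance $\frac{pq}M\operatorname{avg}(x_k-y_m^{k-1})^2$. Expanding squares gives
$$E_{k+1}=pE_k+X_{k+1}-X_k+2a\,\mathbb E\bar y_k^2,\tag{17}$$
$$\mathbb E\bar y_k^2=p^2\,\mathbb E\bar y_{k-1}^2+pq\,\mathbb E x_k\bar y_{k-1}+q\,\mathbb E x_k\bar y_k+\tfrac{pq}ME_k.\tag{18}$$

Suppose that $\sum_kX_k<\infty$. Then $G=\sum_k\mathbb E\bar y_k^2$ is finite. Since $E_0=X_0$, summing (17) gives $q\sum_kE_k=2aG$. Telescoping $x_k^2$ gives
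$$\sum_k\mathbb Ex_k\bar y_k=\frac{X_0+a^2G}{2a},\qquad \sum_k\mathbb Ex_k\bar y_{k-1}=\frac{X_0-a^2G}{2a}.$$
Summing (18) now yields
$$\Big(1-p^2-\frac{q^2a}2-\frac{2pa}M\Big)G=\frac{q(1+p)X_0}{2a}>0.$$
Since $1-p^2\le2q$, this forces $pa<qM$, contrary to the hypothesis. ∎
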